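# In-Context Learning with Representations: A Sharp Head Threshold for Efficient Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Huang, Liang and Chi (2024) proved that gradient descent trains a one-layer softmax transformer to perform in-context ridge regression, at a linear rate, once the number of heads $H$ reaches the prompt length $N$. Their rate contains an eigenvalue that is only shown to be positive. This paper determines how many heads make training fast.

For tokens drawn from a distribution $\mu$ on the unit sphere of $\mathbb R^d$, with $d$ fixed, there is a sharp threshold at
$$H/N=1+d_{\mathrm{TV}}(\mu,\check\mu),$$
where $\check\mu$ is the reflection of $\mu$ through the origin. Below the threshold, every accurate transformer has output weights of size $\exp(\Omega(N^{1/(d-1)}))$, and gradient descent needs that many steps however the attention matrices are initialized or updated. For $H\ge N$, Gaussian initialization attains this exponent up to logarithmic factors. Above the threshold, we construct an initialization from which $O(\log N\log(1/\varepsilon))$ steps suffice. For arbitrary dictionaries we find the exact count: a training time bounded uniformly over token positions is possible with $2N-5$ heads and impossible with $2N-6$.

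## 1 Introduction

In-context learning (ICL) is the ability of a trained transformer to solve a new task from examples in its prompt. Following Garg et al. (2022), much of its theory concerns regression, where one can ask both which predictor the transformer learns and how long it takes to learn it.

Yang et al. (2024) address these questions for labels that are linear in an unknown representation of the tokens. In their model, a prompt labels $N$ tokens of a dictionary and the transformer predicts all the labels. They show that gradient descent (GD) with $H\ge N$ heads converges linearly to ridge regression over the representation. The tokens may be strongly correlated and may far outnumber the dimension.

The contraction per step in their theorem is proportional to $\zeta_0$, the smallest eigenvalue of certain Gram matrices of the initial attention vectors. They prove that $\zeta_0>0$ almost surely, which does not bound the training time in terms of the problem size. This leaves the following question:

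> *With the best possible initialization, how many heads does it take to learn in-context ridge regression in polynomial time?*

### 1.1 Our contributions

We answer this question in the model of Yang et al. For a token distribution $\mu$, let $\alpha(\mu)=1+d_{\mathrm{TV}}(\mu,\check\mu)$.

- **A lower bound for every initialization.** If $H/N$ stays below $\alpha(\mu)$, constant relative accuracy requires output weights, and GD time, of size $\exp(\Omega(N^{1/(d-1)}))$ (Theorem 1). The attention matrices are unrestricted. Thus any fixed asymmetry of $\mu$ makes $H=N$ heads inefficient.
- **Matching upper bounds.** If $H/N$ stays above $\alpha(\mu)$, an initialization that depends only on the prompt tokens gives logarithmic training time (Theorem 2). Between $N$ and the threshold, Gaussian initialization is optimal up to logarithmic factors in the exponent (Theorem 3).
- **The exact worst-case count.** For all $N\ge5$ and $d\ge2$, a guarantee that is uniform over dictionaries needs exactly $2N-5$ heads (Theorem 4).

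| Dictionary | Heads | GD steps to a small constant relative error |
|---|---|---|
| i.i.d. from $\mu$ | $N\le H\le(\alpha(\mu)-\gamma)N$ | $\exp(\widetilde\Theta(N^{1/(d-1)}))$ |
| i.i.d. from $\mu$ | $H\ge(\alpha(\mu)+\gamma)N$ | $O(\log N)$ |
| worst case | $H\le 2N-6$ | unbounded |
| worst case | $H\ge 2N-5$ | $O(N^3)$ |

*Table 1: Training time from the best initialization of the attention matrices, for fixed $\gamma>0$ and well-conditioned label covariance.*

### 1.2 Related work

**Training dynamics of ICL.** Guo et al. (2023) construct transformers that perform ICL with representations. Huang et al. (2023) and Chen et al. (2024) analyze the training of softmax attention on in-context linear regression. Goel et al. (2026) obtain fast convergence for a fixed regression task by preconditioning. The closest work is Yang et al. (2024). To our knowledge, no earlier result estimates their $\zeta_0$ or bounds the training time in their model from below.

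**The number of heads.** Head counts have been studied for memorization (Mahdavi et al., 2023), approximation (Amsel et al., 2024; Yu et al., 2025) and Boolean functions (Rajaraman et al., 2026). Our thresholds lie in the range $H\ge N$, where the optimal predictor is exactly representable and GD provably finds it. Raikova (2026) uses the fact that a scalar head favors opposite extreme keys for queries of opposite sign. She also notes that one head per key suffices when scores and gates can be chosen freely. The same sign symmetry is our starting point, but here the scores come from a given dictionary.

**Techniques.** The local dimension count in Theorem 1 is in the spirit of Landau's (1967) density conditions, and the antipodal count resembles the one around Gale's (1956) hemisphere lemma. Polynomial approximation has been applied to attention by Alman and Song (2023). Belkin (2018) relates the smoothness of a kernel to the slowness of GD. Our Lemma 1 is a version of the standard near-initialization argument (Nguyen and Mondelli, 2020; Yang et al., 2024).

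**Notation.** Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, let $s=d-1$, and let $\nu$ be the uniform probability measure on $\mathbb S$. A cap is a set $B(\omega,r)=\{v\in\mathbb S:\|v-\omega\|\le r\}$ with $\omega\in\mathbb S$. Norms are Euclidean or spectral unless marked, and $\sigma_N$ is the $N$-th singular value. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. Constants $c,C>0$ may change from line to line and depend only on the quantities declared fixed.

## 2 Problem Setup

**In-context learning with representation.** The dictionary consists of distinct tokens $v_1,\dots,v_K\in\mathbb S$ with features $z_k=f(v_k)\in\mathbb R^m$. A task is a random vector $\lambda$ with independent entries of mean zero and variance one. Its labels are $y_k=\lambda^\top(z_k+\epsilon_k)$, with independent noise $\epsilon_k\sim\mathcal N(0,\tau I_m)$ and $\tau>0$. The prompt reveals $y=(y_1,\dots,y_N)^\top$. We call $v_1,\dots,v_N$ the *keys*.

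**Transformer architecture.** For $q\in\mathbb R^d$, the attention vector $\pi(q)\in\mathbb R^N$ has entries
$$\pi_i(q)=\frac{e^{v_i^\top q}}{\sum_{j\le N}e^{v_j^\top q}}=\Big(\sum_{j\le N}e^{(v_j-v_i)^\top q}\Big)^{-1}.\tag{1}$$
The parameter $\theta$ consists of attention matrices $Q_1,\dots,Q_H\in\mathbb R^{d\times d}$ and output weights $w_k=(w_{h,k})_{h\le H}$ for $k\le K$. Put
$$S(v)=\big(\pi(Q_1v),\dots,\pi(Q_Hv)\big)\in\mathbb R^{N\times H},\qquad S_k=S(v_k).$$
The prediction for token $k$ is $\widehat y_k=\langle y,S_kw_k\rangle$.

**Training via GD.** The loss is $\mathcal L(\theta)=\frac1{2K}\sum_k\mathbb E(\widehat y_k-y_k)^2$. GD updates the attention matrices and output weights simultaneously, with learning rates $\eta_Q$ and $\eta_w$.

Let $Z=(z_1,\dots,z_N)$ and $\bar Z=(Z^\top Z+m\tau I)^{1/2}$, so that $\mathbb E\,yy^\top=\bar Z^2$. Let $\kappa$ be the condition number of $\bar Z^2$. Completing the square gives
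$$\Delta(\theta):=\mathcal L(\theta)-\mathcal L^\star=\frac1{2K}\sum_{k=1}^K\|\bar Z(S_kw_k-A_k)\|^2,\qquad A_k=\begin{cases}e_k,&k\le N,\\ \bar Z^{-2}Z^\top z_k,&k>N.\end{cases}\tag{2}$$
Here $\mathcal L^\star$ is the loss of the predictor $\langle y,A_k\rangle$, which copies the revealed labels and performs ridge regression for the others. We write $\Delta^{(t)}=\Delta(\theta^{(t)})$, and $\Delta_0$ for the value of $\Delta$ at $w=0$.

Yang et al. prove that $\Delta^{(t)}\le(1-\eta_w\zeta_0/(2K))^t\Delta_0$ for $w^{(0)}=0$ and suitable learning rates, where $\zeta_0=\min_k\sigma_N(\bar ZS_k^{(0)})^2$. They show that $\zeta_0>0$ almost surely if $H\ge N$, the $Q_h^{(0)}$ are Gaussian, and some coordinate takes distinct values on the keys.

## 3 Theoretical Analysis

### 3.1 Training time below the threshold

**Key assumptions.** Our first assumption describes the random dictionary.

**Assumption 1 (Tokens).** The dimension $d\ge2$ is fixed and $2N\le K\le N^{O(1)}$. The tokens are i.i.d. from a fixed distribution $\mu$, whose density $p$ with respect to $\nu$ is bounded above and away from zero.

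The threshold is
$$\alpha=\alpha(\mu)=\int_{\mathbb S}\max\{p(x),p(-x)\}\,d\nu(x)=1+d_{\mathrm{TV}}(\mu,\check\mu).$$
It exceeds one unless $\mu$ is centrally symmetric. The density $1+t\operatorname{sign}(x_1)$ gives $\alpha=1+t$, so every value in $[1,2)$ occurs.

The second assumption is needed only for the lower bound. It uses Gaussian features, as in the experiments of Yang et al., in the regime where the prompt does not determine the task.

**Assumption 2 (Features).** The $z_k$ are i.i.d. $\mathcal N(0,I_m)$ and independent of the tokens. The ratio $m/N$ tends to a constant larger than one, and $\tau$ is fixed.

Under Assumption 2, $\kappa=O(1)$ w.h.p., so the regression problem itself is well conditioned.

**Theorem 1 (Lower bound).** *Suppose Assumptions 1 and 2 hold, fix $\gamma>0$, and let $H\le(\alpha-\gamma)N$. There is $c>0$ such that the following hold w.h.p.*

*(i) Every $\theta$ with $\max_{h,k}|w_{h,k}|\le\exp(cN^{1/s})$ has $\Delta(\theta)\ge c\Delta_0$.*

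*(ii) Let $R=\exp(cN^{1/s}/4)$. Run GD from any initialization with $\max_{h,k}|w^{(0)}_{h,k}|\le R$, using any $\eta_Q$ and any $\eta_w\in[0,R]$, both of which may vary with time. If $\Delta^{(t)}\le R\Delta_0$ along the run, then $\Delta^{(t)}\ge c\Delta_0$ for all $t\le R$.*

*Proof.* See Appendix B.

Part (ii) covers the algorithm of Yang et al., for which $\eta_w\le K/(H\|\bar Z\|^2)$ and $\Delta^{(t)}\le\Delta_0$. Part (i) also applies to any optimizer that moves each output weight by a polynomial amount per step.

If $\zeta_0>0$, then (2) has an exact solution with $\|w_k\|^2\le2K\Delta_0/\zeta_0$. Hence (i) implies $\zeta_0\le\exp(-\Omega(N^{1/s}))$ for every initialization.

### 3.2 Matching upper bounds

**Choice of learning rates.** Call an initialization *$(a,b)$-conditioned* if $w^{(0)}=0$ and $0<a\le\sigma_N(S_k^{(0)})\le\|S_k^{(0)}\|\le b$ for all $k$. All our upper bounds use such initializations, with
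$$g=\frac{a^2}{32\kappa b^2},\qquad \eta_w=\frac{K}{4b^2\|\bar Z\|^2},\qquad 0\le\eta_Q\le\frac{b^2g^3}{2\Delta_0}.\tag{3}$$

**Theorem 2 (Fast training above the threshold).** *Let the keys be drawn as in Assumption 1, and fix $\gamma,\delta\in(0,1)$. For large $N$, with probability at least $1-\delta$, the following holds for every $H\ge(\alpha+\gamma)N$. There are matrices $Q_h^{(0)}$, depending only on the keys, such that*
$$\sup_{v\in\mathbb S}\|S(v)\|^2\le C\log N\cdot\inf_{v\in\mathbb S}\sigma_N(S(v))^2 .$$
*Consequently, for any number and choice of the remaining tokens and any representation, GD with (3) reaches $\Delta^{(t)}\le\varepsilon\Delta_0$ once $t\ge C\kappa\log N\log(1/\varepsilon)$.*

*Proof.* See Appendix C.

The matrices in Theorem 2 have rank at most one and entries of polynomial size. The next result shows that the exponent $1/s$ in Theorem 1 cannot be raised when $H\ge N$.

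**Theorem 3 (Gaussian initialization).** *Suppose Assumption 1 holds and $N\le H\le N^{O(1)}$. Let the entries of the $Q_h^{(0)}$ be i.i.d. centered Gaussians with a fixed positive variance. Then w.h.p.*
$$\min_k\sigma_N(S_k^{(0)})\ge\exp(-CN^{1/s}\log^4N),$$
*and GD with (3) reaches $\Delta^{(t)}\le\varepsilon\Delta_0$ once $t\ge\kappa\exp(CN^{1/s}\log^4N)\log(1/\varepsilon)$.*

*Proof.* See Appendix D.

### 3.3 Arbitrary dictionaries

We now drop both assumptions. The head count can then be determined exactly.

**Theorem 4 (Worst-case head count).** *Let $N\ge5$ and $d\ge2$.*

*(i) If $H\ge2N-5$, every dictionary has an initialization, independent of $f$, from which GD with (3) reaches $\Delta^{(t)}\le\varepsilon\Delta_0$ once $t\ge256\kappa N^3\log(1/\varepsilon)$.*

*(ii) Let $H\le2N-6$, $K=N+4N^4$, $m=N$ and $\tau=1/N$. There are features $z_1,\dots,z_K$ with $\kappa=1$ such that, for every $W<\infty$, some dictionary with these features satisfies*
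$$\Delta(\theta)\ge\frac{\Delta_0}{20N}\quad\text{whenever}\quad\max_{h,k}|w_{h,k}|\le W.$$

*Proof.* See Appendix E.

The keys in (ii) have distinct first coordinates, so the theorem of Yang et al. applies to them when $H\ge N$. Yet, by the gradient bound (5) below, GD from $w=0$ with bounded $\eta_w$ and bounded loss can be made to take arbitrarily long by moving the tokens alone.

### 3.4 Further interpretation

**Where does the threshold come from?** A head that points toward a region $U$ for the query $v$ points toward $-U$ for the query $-v$. If $U$ and $-U$ are disjoint, one of these two queries has at most $H/2$ heads pointing toward $U$. On $U$, all the other heads lie exponentially close to a single space of low-degree polynomials. Reading the labels in $U$ therefore requires $H/2\gtrsim N\mu(U)$. The supremum of $2\mu(U)$ over such regions is $\alpha(\mu)$.

**The role of a query bias.** Replace $Q_hv$ by $Q_hv+b_h$, with frozen biases $b_h=\Gamma v_h$ and $Q_h^{(0)}=0$. For $H=N$ and large $\Gamma$, every $S_k^{(0)}$ is close to the identity. The proof of Lemma 1 then gives convergence in $O(\kappa\log(1/\varepsilon))$ steps. For asymmetric $\mu$, Theorem 1 thus separates attention with and without query biases by a factor $\exp(\Omega(N^{1/s}))$.

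**The role of correlated tokens.** Suppose $|v_i^\top v_j|<1/3$ for all distinct keys. Take $Q_h=\Gamma(v_h-v_{h+1})u^\top$, with indices modulo $N$ and $u$ orthogonal to no token. For large $\Gamma$, each $S_k$ is close to a permutation matrix, so $N$ heads train quickly. The slowdown therefore belongs to correlated dictionaries, which Yang et al. allow and analyses with orthogonal tokens exclude.

## 4 Conclusion

In this model, $N$ heads guarantee convergence, while efficient convergence has its threshold at $(1+d_{\mathrm{TV}}(\mu,\check\mu))N$ heads for random dictionaries and at $2N-5$ heads in the worst case. Our fast initializations are designed from the tokens, and we do not show that Gaussian initialization is fast above the threshold. The critical window $H=(\alpha+o(1))N$ also remains open. It contains the case $H=N$ for symmetric $\mu$.

## A Proof Preparation

### A.1 Elementary facts

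Corollary A.7 of Edelman et al. (2022) states that $\|\mathrm{softmax}(x)-\mathrm{softmax}(x')\|_1\le2\|x-x'\|_\infty$. Since the tokens are unit vectors, and with $Q=(Q_1,\dots,Q_H)$, this gives
$$\|S_k(Q)-S_k(Q')\|_F\le2\|Q-Q'\|_F.\tag{4}$$
Differentiating (2) and using $\|\pi(q)\|\le1$ gives
$$\Big|\frac{\partial\mathcal L}{\partial w_{h,k}}\Big|\le\|\bar Z\|\sqrt{2\Delta/K}.\tag{5}$$
We also use Schur's bound: $\|M\|^2$ is at most the largest absolute row sum of $M$ times its largest absolute column sum.

A design with $H_0$ heads extends to any $H\ge H_0$ by using each head $j$ or $j+1$ times, where $j=\lfloor H/H_0\rfloor$. The new Gram matrix lies between $jSS^\top$ and $2jSS^\top$, so $b^2/a^2$ at most doubles.

### A.2 Auxiliary lemmas

**Lemma 1 (Convergence).** *From an $(a,b)$-conditioned initialization, GD with (3) satisfies*
$$\Delta^{(t)}\le(1-g)^{2t}\Delta_0\le\exp\Big(-\frac{a^2t}{16\kappa b^2}\Big)\Delta_0.$$

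*Proof.* See Appendix F.1.

**Lemma 2 (Geometry of the keys).** *Under Assumption 1, let $r_N=(C_1\log N/N)^{1/s}$ for a large constant $C_1\ge1$. W.h.p., every cap of radius $r\in[r_N,2]$ contains between $cNr^s$ and $CNr^s$ keys, and distinct keys are at distance at least $N^{-3}$.*

*Proof.* We have $\mu(B(\omega,r))\asymp r^s$ uniformly for $r\le2$. Apply Chernoff's bound to the caps with dyadic radii at least $r_N/4$ and centers in an $r_N/4$-net. There are polynomially many, and each has expected count at least $cC_1\log N$, so a union bound applies. Every cap of radius $r\ge r_N$ lies between two of these caps with comparable radii. Finally, the probability that two keys are closer than $N^{-3}$ is at most $CN^{2-3s}\to0$. ∎

## B Proof of Theorem 1

We find a region of keys and a cap of queries such that too few heads connect the two. We then show that the targets stay far from the resulting subspaces, uniformly over the attention matrices.

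**Step 1: choose the region.** Let
$$G=\{x:p(x)>p(-x)\}\cup\{x:p(x)=p(-x),\ x_1>0\}.$$
The sets $G$ and $-G$ are disjoint and their union has full measure, so $2\mu(G)=\alpha$. Choose a compact set $U\subset G$ with $\mu(U)>\alpha/2-\gamma/8$. Choose $r\in(0,1)$ with $\operatorname{dist}(U,-U)>4r$. W.h.p., the set $I=\{i\le N:v_i\in U\}$ satisfies
$$|I|\ge(\alpha/2-\gamma/8)N.$$
Say that $q$ *points at $U$* if $q\ne0$ and $\operatorname{dist}(q/\|q\|,U)\le r$. Say that a head $Q_h$ *serves* a cap if $Q_hv$ points at $U$ for some $v$ in that cap.

**Step 2: find a cap served by few heads.** Fix an integer $M\ge\max\{d,8s/\gamma\}$ and unit vectors $\omega_1,\dots,\omega_M$, any $d$ of which are linearly independent. By compactness, there is $\eta>0$ such that every unit vector $u$ has $|u^\top\omega_j|\ge\eta$ for all but at most $s$ indices $j$. Define the $2M$ caps $B_j^\pm=B(\pm\omega_j,\eta r/2)$.

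Let $Q_h\ne0$, and take $u$ to be a top right singular vector of $Q_h$. Then $\|Q_h\omega_j\|\ge\eta\|Q_h\|$ for all but at most $s$ indices. For such $j$ and for $v\in B_j^\pm$,
$$\|Q_hv\mp Q_h\omega_j\|\le\tfrac r2\|Q_h\omega_j\|.$$
Hence the direction of $Q_hv$ is within $r$ of the direction of $\pm Q_h\omega_j$. If the head served both $B_j^+$ and $B_j^-$, the direction of $Q_h\omega_j$ would be within $2r$ of both $U$ and $-U$, which is impossible.

So each head serves at most $M+s$ caps. Since $H\le2N$, averaging shows that for every $\theta$ some cap is served by at most
$$\frac H2+\frac{Hs}{2M}\le\Big(\frac\alpha2-\frac{3\gamma}8\Big)N\le|I|-\frac{\gamma N}4\tag{6}$$
heads. W.h.p., each of the $2M$ fixed caps contains at least $c_1K$ tokens $v_k$ with $k>N$, for a constant $c_1>0$.

**Step 3: approximate the other heads by polynomials.** Let $D=\lfloor c_0N^{1/s}\rfloor$, with $c_0>0$ a small constant, and let $\xi=e^{-r^2D/30}$. Let $\mathcal P\subset\mathbb R^I$ consist of the vectors $(P(v_i))_{i\in I}$ for polynomials $P$ of degree at most $D$. Reducing modulo $\|x\|^2=1$ shows that
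$$\dim\mathcal P\le2(D+1)^s\le\gamma N/8$$
for small $c_0$ and large $N$. We claim that
$$\operatorname{dist}(\pi(q)_I,\mathcal P)\le\sqrt N\,\xi\quad\text{whenever $q$ does not point at $U$.}\tag{7}$$

Suppose first that $\|q\|\le D/10$. Replace the numerator $e^{v_i^\top q}$ in (1) by its Taylor polynomial of degree $D$. The denominator does not depend on $i$ and is at least $e^{-D/10}$. The error in each entry is therefore at most
$$e^{D/5}\frac{(D/10)^{D+1}}{(D+1)!}\le e^{D/5}(e/10)^D\le e^{-D}\le\xi.$$

Suppose next that $\|q\|>D/10$, and put $\hat q=q/\|q\|$. By Lemma 2, some key $v_j$ lies within $r/2$ of $\hat q$. For $i\in I$,
$$\pi_i(q)\le\exp\Big(-\frac{\|q\|}2\big(\|\hat q-v_i\|^2-\|\hat q-v_j\|^2\big)\Big)\le e^{-3r^2D/80}\le\xi .$$
The zero polynomial now gives (7).

**Step 4: discretize the heads without a norm bound.** Classify matrices $Q'\in\mathbb R^{d\times d}$ by which of the linear inequalities
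$$(v_j-v_i)^\top Q'v_k\le\log(l\xi),\qquad i,j\le N,\quad k\le K,\quad 1\le l\le\lceil\xi^{-2}\rceil,$$
they satisfy. A system of $n$ half-spaces in $\mathbb R^{d^2}$ has at most $(n+1)^{d^2}$ such patterns. A set $\mathcal Q$ with one representative per pattern therefore satisfies $\log|\mathcal Q|\le d^2D+C\log N$. It depends only on the tokens.

Let $Q'$ and $Q''$ have the same pattern, fix $i$ and $k$, and consider the last sum in (1). If one of its terms exceeds $\lceil\xi^{-2}\rceil\xi$ for one matrix, it does so for both, and both values of $\pi_i$ are below $\xi$. Otherwise corresponding terms differ by at most $\xi$. Both sums are at least one, so their reciprocals differ by at most $N\xi$. In either case,
$$\|\pi(Q'v_k)-\pi(Q''v_k)\|\le N^{3/2}\xi.\tag{8}$$

**Step 5: separate the targets from the subspaces.** The singular values of $Z$ lie in $[\sqrt m-\sqrt N-t,\sqrt m+\sqrt N+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). So w.h.p. the spectrum of $Z^\top Z$ lies in $[cN,CN]$. Condition on such a $Z$ and on the tokens. The vectors $A_k$ with $k>N$ are then independent centered Gaussians with covariance
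$$\bar Z^{-2}Z^\top Z\bar Z^{-2}\succeq(c_2/N)I_N.$$

Fix one of the $2M$ caps $B$ and a set $\mathcal H\subset\mathcal Q$ with $|\mathcal H|\le|I|-\gamma N/4$. For $k>N$ with $v_k\in B$, define
$$E_k=\mathcal P+\operatorname{span}\{\pi(Q'v_k)_I:Q'\in\mathcal H\}.$$
This subspace has codimension at least $\gamma N/8$ in $\mathbb R^I$. Hence $\sum_k\operatorname{dist}((A_k)_I,E_k)^2$ stochastically dominates $(c_2/N)\chi_n^2$, where $n=\lceil c_1\gamma KN/8\rceil$. By Laurent and Massart (2000), $\mathbb P(\chi^2_n\le n/2)\le e^{-n/16}$.

The number of pairs $(B,\mathcal H)$ is at most
$$2M(|\mathcal Q|+1)^N\le\exp(d^2c_0N^2+CN\log N).$$
Since $K\ge2N$, a union bound succeeds if $c_0$ is small enough. Thus w.h.p., for all these pairs,
$$\sum_{k>N:\,v_k\in B}\operatorname{dist}((A_k)_I,E_k)^2\ge c_3K.\tag{9}$$

**Step 6: conclude.** Let $\theta$ satisfy $\max|w_{h,k}|\le\xi^{-1/2}$. Take the cap $B$ from (6), and let $\mathcal H$ consist of the representatives of the heads that serve it. By (7) and (8), for every $k>N$ with $v_k\in B$,
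$$\operatorname{dist}((S_kw_k)_I,E_k)\le HN^{3/2}\xi^{1/2}=o(1).$$
Together with (9) and the triangle inequality, this gives $\sum_k\|S_kw_k-A_k\|^2\ge c_3K/2$. Since $\bar Z^2\succeq m\tau I_N$, we obtain $\Delta(\theta)\ge c_3m\tau/4$.

On the other hand, $\|\bar ZA_k\|^2\le\|z_k\|^2+m\tau$ for all $k$, so $\Delta_0\le CN$ w.h.p. As $\xi^{-1/2}\ge\exp(cN^{1/s})$, part (i) follows.

For (ii), the bound (5) shows that each partial derivative in $w$ is at most $C\sqrt{NR}\le R$ in absolute value. For $t\le R$ we get $|w_{h,k}^{(t)}|\le R+R^3\le R^4$, so (i) applies. ∎

## C Proof of Theorem 2

We pack the sphere with small antipodal pairs of caps. All heads assigned to a pair point along its axis, with different temperatures. Combining them isolates each key in either cap, whatever the query is. The few remaining keys receive their own heads.

The construction uses three lemmas, proved in Appendices F.2–F.4.

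**Lemma 3 (Symmetric packing).** *For every $\epsilon>0$ there are $\vartheta,r_0>0$ with the following property. For every $r<r_0$, there is a finite family of disjoint caps with radii in $[\vartheta r,r]$ that is invariant under $B\mapsto-B$ and covers $\mu$-measure at least $1-\epsilon$.*

**Lemma 4 (Separated temperatures).** *For every $n\ge1$ there are $u_1,\dots,u_{n+s}\in\mathbb R^d$ and $\Lambda<\infty$ with the following property. For every $v\in\mathbb S$, the numbers $|u_j^\top v|$ include values $\Lambda\ge t_1>\dots>t_n\ge1$ whose consecutive gaps are at least one.*

**Lemma 5 (Localized interpolation).** *Let $t_1,\dots,t_n$ be as in Lemma 4. Let $0\le x_1<\dots<x_n\le X_0$ have gaps at least $\xi>0$, and suppose $n!\,e^{-\beta\xi}\le1/2$. For each $l\le n$ there is a function $\phi_l(x)=\sum_jc_{lj}e^{-\beta t_jx}$ such that*
$$\phi_l(x_i)=\mathbf 1\{i=l\},\qquad|c_{lj}|\le2\,n!\,e^{\beta n\Lambda X_0},\qquad|\phi_l(x)|\le2\,n!\,e^{-\beta(x-x_n)}\ \text{ for }x\ge x_n.$$

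**Step 1: choose the caps.** Let $\epsilon=\gamma\delta/(16d)$. Apply Lemma 3 with $r=R_0N^{-1/s}$. Take the constant $R_0$ so large that every cap has radius at least $N^{-1/s}$ and satisfies $N\mu(B)\ge\epsilon^{-2}$.

For a cap $B=B(\omega,r_B)$ of the family, let $n_B$ be the number of keys in it. Define
$$x_i(B)=N^{2/s}(1-\omega^\top v_i)=\tfrac12N^{2/s}\|v_i-\omega\|^2,\qquad x_B=\tfrac12N^{2/s}r_B^2\le X_0:=R_0^2/2.$$
Thus $v_i\in B$ exactly when $x_i(B)\le x_B$. Call $B$ *regular* if both of the following hold.

- (a) The numbers $x_B$ and $x_i(B)$, for the keys $v_i\in B$, are pairwise at least $\xi$ apart.
- (b) $\sum_{i\le N}e^{-x_i(B)}\le X$.

We choose the constants $\xi$ and $X$ as follows. Under $\nu$, the variable $1-\omega^\top v$ has density proportional to $(t(2-t))^{s/2-1}$. So $x_i(B)$ has density at most $CN^{-1}x^{s/2-1}$ on $[0,X_0]$. That interval has probability at most $C/N$, and each subinterval of length $2\xi\le1$ has probability at most $C\sqrt\xi/N$. A union bound over keys and pairs of keys shows that (a) fails with probability at most $C\sqrt\xi$.

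Also $\mathbb P(x_i(B)\le t)\le Ct^{s/2}/N$ for all $t>0$, so the sum in (b) has mean at most $C$. We can therefore fix $\xi$ and $X$, independently of $N$, so that each cap is regular with probability at least $1-\epsilon^2$. A regular cap has $n_B\le n_0:=\lceil Xe^{X_0}\rceil$.

**Step 2: define and count the heads.** Let $\pm B$ be a pair of regular caps with centers $\pm\omega$, and suppose $n=\max\{n_B,n_{-B}\}\ge1$. With the vectors of Lemma 4, assign to this pair the $2(n+s)$ heads
$$\pm\beta N^{2/s}\,\omega u_j^\top,\qquad j\le n+s.$$
The constant $\beta\ge1$ is chosen in Step 3.

Call a key *leftover* if it lies in no such pair, and let $N_{\rm left}$ be the number of leftover keys. Assign to each leftover key $v_i$ the $2d$ heads $\pm\Gamma v_iu^\top$, where $u$ runs over the standard basis of $\mathbb R^d$.

For each pair of caps,
$$2\max\{\mu(B),\mu(-B)\}\le\int_{B\cup-B}\max\{p(x),p(-x)\}\,d\nu(x).$$
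The total number of heads therefore satisfies $H_0\le\alpha N+Y$, where
$$Y=\sum_B\big(2|n_B-N\mu(B)|+s\big)+2dN_{\rm left}.$$
We have $\mathbb E|n_B-N\mu(B)|\le\sqrt{N\mu(B)}\le\epsilon N\mu(B)$, and there are at most $\epsilon^2N$ caps. Since $\mathbb En_B^2\le2(N\mu(B))^2$, the Cauchy–Schwarz inequality gives
$$\mathbb EN_{\rm left}\le\epsilon N+\sum_B\sqrt{\mathbb En_B^2}\sqrt{2\epsilon^2}\le3\epsilon N.$$
Hence $\mathbb EY\le8d\epsilon N$. By Markov's inequality, $H_0\le(\alpha+\gamma)N$ with probability at least $1-\delta/2$. From now on we assume this event and the event of Lemma 2.

**Step 3: bound the smallest singular value.** Fix any $v\in\mathbb S$, and let $B$ be a nonempty cap of a regular pair. Both signs occur among the heads of the pair. So Lemma 4 provides $n_B$ columns of $S(v)$ of the form
$$\frac{(e^{-\beta t_jx_i(B)})_{i\le N}}{\sum_{i\le N}e^{-\beta t_jx_i(B)}},\qquad j\le n_B.$$
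By (b), the denominators are at most $X$.

Take $\beta$ large enough for Lemma 5 to apply for all $n\le n_0$. For each key $v_l\in B$, the lemma gives a combination of these columns, with coefficients bounded by a constant, that agrees with $e_l$ on the keys in $B$.

Let $x_*$ be the largest value of $x_i(B)$ among the keys in $B$. A key $v_i\notin B$ has $x_i(B)-x_*\ge\xi$ by (a), and also $x_i(B)-x_*\ge x_i(B)-X_0$. The $i$-th entry of the combination is therefore at most
$$\zeta e^{-x_i(B)},\qquad\text{where }\zeta=2\,n_0!\,e^{X_0-(\beta-1)\xi},$$
in absolute value.

Collect these errors, over all regular pairs, in a matrix with one column per key. Its absolute column sums are at most $\zeta X$. The centers of the caps are $N^{-1/s}$-separated, so $\sum_Be^{-x_i(B)}\le C$ for each $i$, and its absolute row sums are at most $C\zeta n_0$. Fix the constant $\beta$ so large that Schur's bound makes its norm at most $1/4$.

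For a leftover key $v_i$, one of its heads has $Q_hv=tv_i$ with $t\ge\Gamma/\sqrt d$. The keys are $N^{-3}$-separated. So with $\Gamma=CN^6\log N$, this column is within $1/(4N)$ of $e_i$.

We have constructed a matrix $T\in\mathbb R^{H_0\times N}$ with $\|S(v)T-I_N\|\le1/2$. Its entries are bounded, and each of its rows and columns has at most $2n_0$ nonzero entries. Hence $\|T\|\le C$, and
$$\sigma_N(S(v))\ge\frac1{2\|T\|}\ge c,$$
uniformly in $v$.

**Step 4: bound the largest singular value.** The columns of $S(v)$ sum to one, so it suffices to bound each row sum by $C\log N$. Fix a key $v_i$. The heads with $Q_hv=0$ contribute at most $H_0/N\le3$ to its row.

For every other head, the direction of $Q_hv$ is the center of its cap pair, or its leftover key, up to sign. Each pair and each leftover key has boundedly many heads. By Lemma 2 and the separation of the centers, at most $CNr^s$ heads have their direction within $r$ of $v_i$, for any $r\ge r_N$. In particular, the heads within $r_N$ contribute at most $C\log N$.

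Now let a direction $\hat q$ be at distance $r\ge r_N$ from $v_i$. The cap $B(\hat q,r)$ contains at least $cNr^s$ keys, and each receives at least as much attention as $v_i$. So this head contributes at most $1/(cNr^s)$. Each of the $O(\log N)$ dyadic ranges of $r$ therefore contributes at most $C$. This gives $\|S(v)\|^2\le C\log N$.

Repeating heads as in Appendix A.1 extends the construction to every $H\ge H_0$. Lemma 1 gives the number of steps. ∎

## D Proof of Theorem 3

We use Cartan's estimate (Levin, 1964, Chapter I, Theorem 11). *Let $G$ be holomorphic on $|z|\le2eR$, with $G(0)=1$ and $|G|\le M$ there, and let $0<\eta\le1$. Then*
$$\log|G(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log M$$
*on $|z|\le R$, outside a family of discs whose radii sum to at most $4\eta R$.*

Condition on tokens satisfying Lemma 2. Fix a unit vector $u\in\mathbb R^N$, and let $q$ have the law of $Q_h^{(0)}v_k$, which is an isotropic Gaussian with fixed variance. We show that, uniformly in $u$,
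$$\mathbb P\Big(|u^\top\pi(q)|<\exp(-CN^{1/s}\log^4N)\Big)=o\Big(\frac1{NK}\Big).\tag{10}$$

**Step 1: isolate one key by a polynomial.** Choose $i$ with $|u_i|\ge N^{-1/2}$, and put $\rho_j=v_i^\top v_j$ for $j\le N$. Let $J$ index the other keys within distance $r_N$ of $v_i$, so that $|J|\le C\log N$. With $D=\lceil N^{1/s}\log^2N\rceil$ and the Chebyshev polynomial $T_D$, define
$$P(z)=\frac{T_D(z+r_N^2/2)}{T_D(1+r_N^2/2)}\prod_{j\in J}\frac{z-\rho_j}{1-\rho_j}.$$
Then $P(\rho_i)=P(1)=1$, and $P(\rho_j)=0$ for $j\in J$.

For the remaining $j$, we have $\rho_j+r_N^2/2\in[-1,1]$, so the Chebyshev numerator is at most one in absolute value. The product is at most $(4N^6)^{|J|}\le e^{C\log^2N}$. The denominator is at least
$$\tfrac12(1+r_N)^D\ge\tfrac12\exp\big(\tfrac12\log^{2+1/s}N\big).$$
Hence $|P(\rho_j)|\le e^{-\log^2N}$ for all $j\ne i$ and large $N$. Moreover $\deg P\le2D$, and the absolute values of the coefficients of $P$ sum to at most $e^{CD}$.

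**Step 2: apply Cartan's estimate along $v_i$.** Write $q=tv_i+q^\perp$, where $t$ and $q^\perp\perp v_i$ are independent. Each of $|t|$ and $\|q^\perp\|$ exceeds $\log N$ with probability at most $Ce^{-c\log^2N}$. Fix $q^\perp$ with $\|q^\perp\|\le\log N$, and let
$$F(z)=\sum_{j\le N}u_je^{v_j^\top q^\perp}e^{\rho_jz}.$$
Then $|F(z)|\le N^2e^{|z|}$. By Step 1,
$$|(P(\partial_z)F)(0)|=\Big|\sum_ju_je^{v_j^\top q^\perp}P(\rho_j)\Big|\ge\tfrac12N^{-1/2}.$$
Cauchy's inequalities give $|F^{(l)}(0)|\le l!\max_{|z|\le1}|F(z)|$. So some $z_0$ with $|z_0|\le1$ has $|F(z_0)|\ge e^{-CD\log N}$.

Apply Cartan's estimate to $G(z)=F(z_0+z)/F(z_0)$, with $R=2\log N$, $\eta=1/(N^2K)$ and $\log M\le CD\log N$. It gives $|F(t)|\ge e^{-CD\log^2N}$ for all real $|t|\le\log N$ outside a set of length $8\eta R$. The variable $t$ has bounded density, so this set has probability $o(1/(NK))$. Finally, $u^\top\pi(q)$ equals $F(t)$ divided by the softmax denominator, which is at most $N^3$. This proves (10).

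**Step 3: pass to singular values.** For each $k$, the first $N$ columns of $S_k^{(0)}$ are independent. For each of them, apply (10) with a unit vector $u$ orthogonal to the other $N-1$. By a union bound, w.h.p. all $NK$ of these columns are at distance at least $\exp(-CN^{1/s}\log^4N)$ from the span of their $N-1$ companions.

The smallest singular value of an $N\times N$ matrix is at least $N^{-1/2}$ times the least such distance, and adding columns cannot decrease $\sigma_N$. This proves the first claim. Lemma 1 with $b=\sqrt H$ proves the second. ∎

## E Proof of Theorem 4

### E.1 Sufficiency of $2N-5$ heads

Call two keys *opposite* if they are the unique maximizer and the unique minimizer of some linear functional over the keys. This defines a graph on the keys with two properties.

- No vertex is isolated. Indeed, a small generic perturbation of $x\mapsto v_i^\top x$ has unique maximizer $v_i$ and a unique minimizer.
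- No vertex lies on every edge. Three points of a sphere are affinely independent, so some generic functional places $v_i$ strictly between two other keys.

A family of pairwise intersecting edges is a star or a triangle. Since $N\ge5$, both are excluded, and there are two disjoint opposite pairs.

Choose $u\in\mathbb R^d$ orthogonal to no token. For each of the two pairs, with functional $q$, use the heads $\pm\Gamma qu^\top$. For all but one of the other $N-4$ keys, use the heads $\pm\Gamma v_iu^\top$. Add the zero head. This makes $4+2(N-5)+1=2N-5$ heads.

Relabel so that the omitted key is $v_N$. As $\Gamma\to\infty$, each $S_k$ has $N$ columns converging to $e_1,\dots,e_{N-1}$ and $\mathbf 1/N$. The inverse of this limiting matrix has squared Frobenius norm $N^2+2(N-1)$. So for large $\Gamma$ we may take $a=1/(2N)$ and $b=\sqrt{2N}$. After repeating heads, $b^2/a^2\le16N^3$, and Lemma 1 proves (i). ∎

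### E.2 Failure of $2N-6$ heads

**Step 1: construct the dictionaries.** All tokens lie in the plane of the first two coordinates, so we may assume $d=2$. Fix $2N^3$ pairwise nonparallel unit vectors $\omega_j$. For each integer $n\ge2$, choose distinct tokens as follows.

- The keys are $v_1=(1,0)$, $v_2=(-1,0)$, and $v_3,\dots,v_N$ within $1/n$ of $(0,1)$. The key $v_i$ has feature $e_i\in\mathbb R^N$.
- For each $j$ and each sign, there is a group of $N$ tokens within $1/n$ of $\pm\omega_j$, with features $e_1,\dots,e_N$.

Then $K=N+4N^4$ and $\bar Z^2=2I_N$. The targets in each group are $e_1/2,\dots,e_N/2$. Therefore $\Delta_0\le1$ and $\Delta=K^{-1}\sum_k\|S_kw_k-A_k\|^2$.

Suppose (ii) fails for some $W$. Then for every $n$ there are parameters with $\max|w_{h,k}|\le W$ and $\Delta<1/(20N)$. We let $n\to\infty$, passing to a subsequence finitely many times.

**Step 2: show that many groups have a single limiting attention matrix.** For each head and each pair of keys, write the score difference as
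$$(v_i-v_l)^\top Q_hv=\ell_n\,u_n^\top v,\qquad\ell_n\ge0,\quad\|u_n\|=1.$$
We may assume that $\ell_n$ converges in $[0,\infty]$ and that $u_n$ converges. There are at most $H\binom N2\le N^3$ limit vectors, and each is orthogonal to at most one $\omega_j$. So at least $N^3$ of the $\omega_j$ are orthogonal to none of them.

Fix such a $j$ and a sign. Every score difference has the same limit in $[-\infty,\infty]$ at $\pm\omega_j$ as at each token of the corresponding group. By (1), the matrix $S(\pm\omega_j)$ and the matrices $S_k$ of that group converge to a common limit $S^\pm$.

**Step 3: count ranks.** Consider rows $3,\dots,N$ of $S^+$ and $S^-$. For each head, we may assume that one of two cases holds.

- The vector $Q_h\omega_j$ converges. Then this head's column is constant on these rows, in both $S^+$ and $S^-$.
- We have $\|Q_h\omega_j\|\to\infty$, and the direction converges to some $(q_1,q_2)$. If $q_2\le0$, then $q_2<|q_1|$, so $v_1$ or $v_2$ dominates and the column of $S^+$ vanishes on these rows. If $q_2\ge0$, the same holds for $S^-$.

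Each head of the second kind adds at most one to the sum of the ranks of the two submatrices. The heads of the first kind, if there are any, together add at most two. The sum of the ranks is therefore at most
$$H+1\le2N-5<2(N-2).$$
So for one of the two signs, there is a unit vector $x\in\mathbb R^N$ with $x^\top S^\pm=0$.

The output weights are bounded, so $x^\top S_kw_k\to0$ throughout that group. Hence
$$\liminf_n\sum_{k\in\text{group}}\|S_kw_k-A_k\|^2\ge\sum_{i\le N}x_i^2/4=1/4.$$
Summing over $N^3$ indices $j$ gives $\liminf_n\Delta\ge N^3/(4K)\ge1/(17N)$. This is a contradiction. ∎

## F Proof of Key Lemmas

### F.1 Proof of Lemma 1

Let $r_k=\bar Z(S_kw_k-A_k)$ and $\rho_t^2=\sum_k\|r_k^{(t)}\|^2=2K\Delta^{(t)}$. We prove by induction that
$$\rho_t\le(1-g)^t\rho_0,\qquad\|S_k^{(t)}-S_k^{(0)}\|\le a/2\quad\text{for all }k.$$
Both hold at $t=0$. Assume they hold up to time $t$. Then, for $j\le t$, the $N$ singular values of each $S_k^{(j)}$ lie in $[a/2,2b]$.

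Since $\nabla_{w_k}\mathcal L=K^{-1}S_k^\top\bar Zr_k$, step $j$ moves $w$ by at most $\rho_j/(2b\|\bar Z\|)$ in Frobenius norm. Thus, up to time $t+1$,
$$\|w\|_F\le W:=\frac{\rho_0}{2bg\|\bar Z\|}.$$

By (4) and the Cauchy–Schwarz inequality, $\|\nabla_Q\mathcal L\|_F\le2\|\bar Z\|W\rho_j/K$ at time $j\le t$. By (3), $\eta_Q\le Kb^2g^3/\rho_0^2$. Using (4) again,
$$\|S_k^{(j+1)}-S_k^{(j)}\|\le2bg^2\rho_j/\rho_0.$$
These increments sum to at most $2bg\le a/2$, which proves the second claim at time $t+1$.

For the first claim, write
$$r_k^{(t+1)}=\Big(I_N-\frac{\eta_w}K\bar ZS_k^{(t)}S_k^{(t)\top}\bar Z\Big)r_k^{(t)}+\bar Z\big(S_k^{(t+1)}-S_k^{(t)}\big)w_k^{(t+1)}.$$
The matrix subtracted from $I_N$ has spectrum in $[2g,1]$. The second terms have joint norm at most $\|\bar Z\|\cdot2bg^2(\rho_t/\rho_0)\cdot W=g\rho_t$. Therefore $\rho_{t+1}\le(1-2g)\rho_t+g\rho_t=(1-g)\rho_t$. ∎

### F.2 Proof of Lemma 3

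Fix a small $\lambda\in(0,1)$. At stage $j=1,\dots,J$, add antipodal pairs of caps of radius $\lambda^jr$, keeping all caps disjoint, until no further pair fits. Let $m_j$ be the uncovered $\nu$-measure after stage $j$, with $m_0=1$.

By maximality and symmetry, every cap of radius $\lambda^jr$ meets a cap chosen by the end of stage $j$. So every point lies in an earlier cap with its radius multiplied by $1+\lambda$, or in a new cap with its radius doubled.

The ratio $\nu(B(\omega,t))/t^s$ tends to a positive constant as $t\to0$. So for small $r$, these two enlargements multiply the measure by at most $1+C\lambda$ and $3^s$ respectively, where $C$ depends only on $d$. Hence
$$m_{j-1}\le C\lambda+3^s(m_{j-1}-m_j),$$
which gives $m_J\le(1-3^{-s})^J+C\lambda$. Choose $\lambda$ and $J$ so that this is at most $\epsilon/\sup p$, and take $\vartheta=\lambda^J$. ∎

### F.3 Proof of Lemma 4

Let $U\in\mathbb R^{(n+s)\times d}$ have rows $u_j^\top$. Suppose the numbers $|u_j^\top v|$ take at most $n-1$ distinct nonzero values. Then $Uv$ lies in a subspace spanned by at most $n-1$ vectors with entries in $\{0,\pm1\}$.

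There are finitely many such subspaces, and each has codimension at least $n+s-(n-1)=d$. For each one, choose a $d\times(n+s)$ matrix $T$ of rank $d$ that annihilates it. Then $\det(TU)$ is a nonzero polynomial in the entries of $U$. Choose $U$ so that none of these determinants vanishes.

With this choice, every $v\in\mathbb S$ yields at least $n$ distinct nonzero values. The function
$$v\mapsto\max_{j_1,\dots,j_n}\min\big\{|u_{j_1}^\top v|-|u_{j_2}^\top v|,\ \dots,\ |u_{j_{n-1}}^\top v|-|u_{j_n}^\top v|,\ |u_{j_n}^\top v|\big\}$$
is therefore continuous and positive on $\mathbb S$. Rescale $U$ so that its minimum is one, and take $\Lambda=\max_j\|u_j\|$. ∎

### F.4 Proof of Lemma 5

Let $M=(e^{-\beta t_jx_i})_{i,j\le n}$ and $\Sigma=\sum_it_ix_i$. The $t_j$ decrease and the $x_i$ increase. By the rearrangement inequality, the identity minimizes $\sum_it_{\varsigma(i)}x_i$ over permutations $\varsigma$. Any other permutation has an inversion, and undoing it lowers the sum by at least $\xi$. Hence
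$$\det M\ge e^{-\beta\Sigma}(1-n!\,e^{-\beta\xi})\ge\tfrac12e^{-\beta\Sigma}.$$

Let $M_l(x)$ be $M$ with $x_l$ replaced by $x$, and set $\phi_l(x)=\det M_l(x)/\det M$. Then $\phi_l(x_i)=\mathbf 1\{i=l\}$. Expanding along row $l$ shows that $\phi_l$ has the required form. The cofactors are at most $n!$ in absolute value and $\Sigma\le n\Lambda X_0$, which gives the bound on the coefficients.

Finally, let $x\ge x_n$ and sort the nodes of $M_l(x)$. The $i$-th node is at least $x_i$, and the last node is $x$. By the rearrangement inequality and $t_n\ge1$, each of the $n!$ terms of $\det M_l(x)$ is at most $e^{-\beta(\Sigma+x-x_n)}$ in absolute value. Dividing by $\det M$ gives the last claim. ∎
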